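# Optimal Final Time of Minimum-Effort Powered Descent with Path Constraints: A Line-of-Sight Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which path constraints never lengthen a minimum-effort soft landing. The lander is a point mass with unbounded thrust in constant gravity, the cost is quadratic in the thrust acceleration, and the final time is free. If the closed safe set is star-shaped about the landing site, every optimal landing is either optimal without the constraint or strictly shorter than every unconstrained optimal landing. No convexity, smoothness, or arc sequence is assumed. Conversely, a safe set that is not star-shaped, and that permits a landing from rest at each of its points, lengthens some optimal landing. Closed-form bounds on the optimal final time are derived, together with a sharp closing-speed limit under which it is unique for every convex cone. Under this limit, and for nonradial initial velocities, nested convex polyhedral cones can make the optimal final time approximate any finite sequence of values between its bounds. An additional active face can therefore lengthen the flight.

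## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathbf a,\ \mathbf u$ | Net and thrust accelerations |
| $E$ | Cost added by the constraint at a fixed final time |
| $\mathbf g,\ g$ | Gravitational acceleration and its norm |
| $h$ | First integral of a fixed-time optimal landing |
| $\mathcal J,\ W$ | Cost function and its net-acceleration part |
| $\mathbf q,\ \sigma,\ \mathbf w$ | Transformed position, time, and initial velocity |
| $\mathbf r,\ \mathbf V$ | Position and velocity |
| $R,\ V_R$ | Initial range and range rate |
| $t_f,\ t_{go}$ | Final time and time-to-go |
| $t_f^0$ | Smallest unconstrained optimal final time |
| $\Omega$ | Safe set |

## I. Introduction

Powered-descent guidance must bring a vehicle to rest at a chosen site while keeping it clear of the terrain. Most analytical guidance laws take the final time as an input, and its choice affects both the cost and the safety of the descent. It is therefore important to know how path constraints move the optimal final time.

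Without path constraints, Ref. [1] derived the minimum-effort law and a quartic equation for its final time. Ref. [2] showed that this law avoids flat ground if the final time is below an explicit threshold, and Ref. [3] used that threshold under bounded thrust. For fuel-optimal landings with glide-slope constraints, Ref. [4] found the final time by a numerical search, and Ref. [5] established the structure of the optimal thrust.

The closest work is that of Frenkel and Shaferman [6], who confined the minimum-effort landing to an inverted pyramid. They described a face and one of its edges by two orthogonal constraints, and considered a free arc followed by an arc on the face and an arc on the edge. By comparing the smallest positive roots of three quartics, they found that the final time decreases as each constraint becomes active. This is surprising, because a constraint forces a detour.

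That comparison needs the explicit solution, so it does not reveal which feature of the pyramid causes the effect. It also does not cover irregular or nonconvex constraints, such as the horizon mask of a real landing site.

In this paper, the feature is shown to be line of sight. The main result, Theorem 1, states that a safe set without inaccessible points never lengthens the optimal landing exactly when it is star-shaped about the landing site. Theorem 2 bounds the optimal final time in closed form. Theorem 3 proves that it is unique for convex cones under a sharp limit on the closing speed. Theorem 4 shows that, under such speed limits, the bounds are sharp and that the step-by-step decrease found in Ref. [6] fails for general faces. All the results concern global optima.

The derivation uses the projective symmetry of the squared-acceleration integral, which is known in mathematical physics [7]. The use of star-shapedness to give a sign to a variation of the independent variable is in the spirit of Pohozaev's identity [8].

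Sections II and III define the model and the problem, Sec. IV derives the results, and Sec. V evaluates them in two scenarios. Section VI concludes, and two technical steps are proved in the Appendices.

## II. Models Derivation

In an inertial frame with its origin at the landing site, the lander obeys

$$
\dot{\mathbf r}=\mathbf V,\qquad \dot{\mathbf V}=\mathbf a=\mathbf u+\mathbf g,\qquad \mathbf r(0)=\mathbf r_0\neq\mathbf 0,\qquad \mathbf V(0)=\mathbf V_0 \tag{1}
$$

where $\mathbf g\ne\mathbf 0$ is constant and $\mathbf u$ is any square-integrable function. This is the model of Refs. [1, 6]. Let

$$
g=\|\mathbf g\|,\qquad R=\|\mathbf r_0\|,\qquad V_R=\frac{\mathbf r_0^T\mathbf V_0}{R},\qquad t_{go}=t_f-t,\qquad \lambda=\frac{t_{go}}{t_f}
$$

## III. Optimization Problem Formulation

A *safe set* is a closed set $\Omega\subset\mathbb R^3$ containing the origin. A *landing* is a solution of Eq. (1) that stays in $\Omega$ and satisfies $\mathbf r(t_f)=\mathbf V(t_f)=\mathbf 0$. Only initial states from which a landing exists are considered. The safe set is called

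- *accessible* if a landing exists from rest at each of its points;
- *star-shaped* if $s\Omega\subset\Omega$ for $0\le s\le1$, so that the line of sight from each safe point to the landing site is safe;
- a *cone* if $s\Omega\subset\Omega$ for all $s\ge0$.

The region on and above a continuous terrain is accessible, as is every star-shaped set. Pyramids, glide-slope cones, and horizon masks are cones. Every convex safe set is star-shaped.

The cost function is

$$
\mathcal J=\frac12\int_0^{t_f}\|\mathbf u\|^2dt=\frac12\int_0^{t_f}\|\mathbf a\|^2dt+\frac{g^2t_f}{2}+\mathbf g^T\mathbf V_0 \tag{2}
$$

Let $\mathcal J_\Omega(t_f)$ and $W_\Omega(t_f)$ be the infima of $\mathcal J$ and of $\frac12\int\|\mathbf a\|^2dt$ over the landings of duration $t_f$. They are attained when finite. Indeed, along a subsequence of a minimizing sequence, $\mathbf a$ converges weakly in $L^2$, while $\mathbf r$ and $\mathbf V$ converge uniformly. An *optimal final time* is a global minimizer of $\mathcal J_\Omega$, and an *optimal landing* attains this minimum.

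Without constraints, the fixed-time solution and its value are [1]

$$
\mathbf r(t)=\lambda^2(3-2\lambda)\,\mathbf r_0+\lambda^2t\,\mathbf V_0,\qquad
W_0(\mathbf r_0,\mathbf V_0,t_f)=\frac{2\|\mathbf V_0\|^2}{t_f}+\frac{6\,\mathbf r_0^T\mathbf V_0}{t_f^2}+\frac{6\|\mathbf r_0\|^2}{t_f^3} \tag{3}
$$

The corresponding cost $\mathcal J_0(t_f)$ is stationary exactly when

$$
g\,t_f^2=2\,\|\mathbf V_0t_f+3\mathbf r_0\| \tag{4}
$$

Its smallest global minimizer is denoted by $t_f^0$. The cost added by the constraint is

$$
E(t_f)=\mathcal J_\Omega(t_f)-\mathcal J_0(t_f)\ge0
$$

Finally, for $L>0$, the positive root of $gt^2=2vt+6L$ is denoted by

$$
\mathcal T(L,v)=\frac{v+\sqrt{v^2+6gL}}{g} \tag{5}
$$

## IV. Optimal Final Time Derivation

A general safe set has no known sequence of constrained arcs, and its boundary need not have normals. The derivation therefore avoids co-states. It compares an optimal trajectory with copies of itself flown on a different schedule, first in the physical variables and then in transformed variables.

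### A. Rescheduling a Trajectory

Let $\mathbf x$ be a curve with a square-integrable second derivative, and define the distribution

$$
\mathcal D[\mathbf x]=\big(\|\mathbf x'\|^2\big)''-3\|\mathbf x''\|^2
$$

Let $\varphi$ be smooth and zero near the initial time, with $\varphi'$ compactly supported inside the time interval. For small $|\epsilon|$, set $\chi(t)=t-\epsilon\varphi(t)$. The substitution $s=\chi(t)$ gives

$$
\int\|(\mathbf x\circ\chi)''\|^2dt=\int\Big(\|\mathbf x''\|^2\chi'^3+2\,\mathbf x'^T\mathbf x''\,\chi'\chi''+\|\mathbf x'\|^2\frac{\chi''^2}{\chi'}\Big)ds \tag{6}
$$

where the derivatives of $\chi$ are evaluated at $\chi^{-1}(s)$. Expanding in $\epsilon$ yields

$$
\frac12\int\|(\mathbf x\circ\chi)''\|^2=\frac12\int\|\mathbf x''\|^2+\frac\epsilon2\,\big\langle\mathcal D[\mathbf x],\varphi'\big\rangle+O(\epsilon^2) \tag{7}
$$

**Lemma 1.** *For every safe set, $W_\Omega$ is finite and continuous on $(0,\infty)$, and an optimal final time exists. Each fixed-time minimizer has a constant $h$ such that*

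$$
\frac{d^2}{dt^2}\|\mathbf V\|^2=3\|\mathbf a\|^2-h,\qquad W_\Omega(t_f+\epsilon)\le W_\Omega(t_f)-\frac{h\epsilon}{2}+O(\epsilon^2) \tag{8}
$$

*for both signs of $\epsilon$. At an optimal final time, $h=g^2$.*

*Proof.* If $\varphi$ has compact support in $(0,t_f)$, then $\mathbf r\circ\chi$ is a landing of the same duration. Equation (7) gives $\langle\mathcal D[\mathbf r],\varphi'\rangle=0$ for all such $\varphi$, so $\mathcal D[\mathbf r]$ is a constant $-h$.

Next take $\varphi(t)=\varphi_0(t/t_f)$, where $\varphi_0$ is a fixed smooth function equal to $0$ below $1/4$ and to $1$ above $3/4$. Then $\mathbf r\circ\chi$ is a landing of duration $t_f+\epsilon$, and Eq. (7) gives the inequality in Eq. (8).

Since $\|\mathbf V\|_{L^2}\le t_f\|\mathbf a\|_{L^2}$, Eq. (6) also gives $W_\Omega(t_f+\epsilon)\le(1+C|\epsilon|/t_f)\,W_\Omega(t_f)$ for $|\epsilon|\le t_f/C$, with an absolute constant $C$. Thus $W_\Omega$ is finite and continuous everywhere. A minimizer of $\mathcal J_\Omega$ exists because $\mathcal J_\Omega\ge\mathcal J_0\to\infty$ as $t_f\to0$ or $t_f\to\infty$. At a minimizer, Eqs. (2) and (8) force $h=g^2$. ∎

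The quantity $(g^2-h)/2$ plays the role of the Hamiltonian. Its vanishing alone limits the speed.

**Lemma 2.** *In every safe set, an optimal landing satisfies*

$$
\|\mathbf V(t)\|\le\bar v(t)=\lambda^2\|\mathbf V_0\|+g\lambda t \tag{9}
$$

*Consequently, $t_f\ge\mathcal T(\ell,-\|\mathbf V_0\|)$, where $\ell$ is the length of its path.*

*Proof.* Let $F=\|\mathbf V\|^2$, $f=F^{1/4}$, and $\bar f=\bar v^{1/2}$. By Eq. (8), $\ddot F$ is integrable. Since $\dot F^2\le4F\|\mathbf a\|^2$, almost everywhere on $\{F>0\}$

$$
\ddot f=\frac1{4f^3}\Big(\ddot F-\frac{3\dot F^2}{4F}\Big)\ge-\frac{g^2}{4f^3}
$$

The quadratic $\bar v$ satisfies $2\bar v\ddot{\bar v}-\dot{\bar v}^2=-g^2$, so $\ddot{\bar f}=-g^2/(4\bar f^3)$ on $(0,t_f)$. Hence $f-\bar f$ is convex on every component of $\{f>\bar f\}$. It vanishes at both ends of such a component, because $f=\bar f$ at $t=0$ and $t=t_f$. The set is therefore empty, which proves Eq. (9). Integration gives $\ell\le\|\mathbf V_0\|t_f/3+gt_f^2/6$, which is the second claim. ∎

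### B. Projective Transformation

For a fixed $t_f$, apply the transformation of Ref. [7] that sends the touchdown time to infinity:

$$
\sigma=\frac t\lambda\in[0,\infty),\qquad \mathbf q(\sigma)=\frac{\mathbf r(t)}{\lambda^3}
$$

Here $\lambda=(1+\sigma/t_f)^{-1}$ and $dt=\lambda^2d\sigma$. With primes denoting $d/d\sigma$,

$$
\mathbf q'=\frac{t_f}2\,\mathbf p,\qquad \mathbf q''=\lambda\,\mathbf c,\qquad
\mathbf p=\frac{2\mathbf V}{t_{go}}+\frac{6\mathbf r}{t_{go}^2},\qquad
\mathbf c=\mathbf a+\frac{4\mathbf V}{t_{go}}+\frac{6\mathbf r}{t_{go}^2} \tag{10}
$$

The vector $\mathbf p$ is the net touchdown acceleration predicted by the unconstrained law, and $\mathbf c$ is the correction added to that law. Define

$$
S(t)=W_0(\mathbf r,\mathbf V,t_{go})=\frac{\|\mathbf V\|^2}{2t_{go}}+\frac{6\,\|\mathbf r+t_{go}\mathbf V/2\|^2}{t_{go}^3}
$$

Differentiation gives $2\dot S=\|\mathbf c\|^2-\|\mathbf a\|^2$, and therefore

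$$
S(t)+\frac12\int_0^t\|\mathbf a\|^2dt=S(0)+\frac12\int_0^{\sigma(t)}\|\mathbf q''\|^2d\sigma \tag{11}
$$

For a landing, the Cauchy–Schwarz inequality gives $\|\mathbf V\|^2=o(t_{go})$ and $\|\mathbf r\|^2=o(t_{go}^3)$, so $S\to0$ at touchdown. Conversely, if $\mathbf q''\in L^2(0,\infty)$, Eq. (11) shows that $\mathbf a\in L^2$ and that $S$ is bounded. This forces $\mathbf r,\mathbf V\to\mathbf 0$. The fixed-time problem is thus equivalent to

$$
E(t_f)=\min\frac12\int_0^\infty\|\mathbf q''\|^2d\sigma \tag{12}
$$

subject to

$$
\mathbf q(0)=\mathbf r_0,\qquad \mathbf q'(0)=\mathbf w=\mathbf V_0+\frac{3\mathbf r_0}{t_f},\qquad \mathbf q(\sigma)\in\Big(1+\frac\sigma{t_f}\Big)^3\Omega \tag{13}
$$

There is no terminal condition. Moreover, the sets in Eq. (13) grow with $\sigma$ precisely when $\Omega$ is star-shaped. In that case, a delayed copy of a feasible $\mathbf q$ is still feasible.

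**Lemma 3.** *Let $\Omega$ be star-shaped, let $\mathbf q$ be a minimizer in Eq. (12), and let $G=\|\mathbf q'\|^2$. Then $G''\ge3\|\mathbf q''\|^2$ as distributions, with equality if $\Omega$ is a cone. The function $G$ is nonincreasing, and its limit $G_\infty$ satisfies*

$$
\|\mathbf w\|^2-G_\infty\ge3\int_0^\infty\sigma\|\mathbf q''\|^2d\sigma \tag{14}
$$

$$
h=\frac{4G_\infty}{t_f^2} \tag{15}
$$

*Proof.* Let $\psi\ge0$ be smooth with compact support in $(0,\infty)$, and let $\varphi(\sigma)=\int_0^\sigma\psi$. For small $\epsilon>0$, the map $\chi$ takes $[0,\infty)$ onto itself, is the identity near $0$, and satisfies $\chi(\sigma)\le\sigma$. Thus $\mathbf q\circ\chi$ satisfies Eq. (13), and Eq. (7) gives $\langle\mathcal D[\mathbf q],\psi\rangle\ge0$. For a cone, both signs of $\epsilon$ are allowed, which gives equality.

In particular, $G$ is convex. Since $\mathbf q''\in L^2$, we also have $G=o(\sigma)$. A nonnegative convex function with this growth is nonincreasing, and its slope tends to zero. Hence $G(0)-G_\infty=\int_{(0,\infty)}\sigma\,dG'(\sigma)$, which proves Eq. (14). Equation (15) is proved in Appendix A. ∎

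**Remark 1.** By Eqs. (10) and (15), along an optimal landing in a star-shaped set, the magnitude $\|\mathbf p\|$ of the predicted touchdown acceleration is nonincreasing and tends to $g$.

### C. The Line-of-Sight Criterion

**Theorem 1.**

1. *If $\Omega$ is star-shaped, then for every initial state the added cost $E(t_f)$ is nondecreasing. Every optimal landing either is optimal for the unconstrained problem or satisfies $t_f<t_f^0$.*
2. *If $\Omega$ is accessible but not star-shaped, there is an initial state at rest from which every optimal landing is strictly longer than the unique unconstrained optimal landing.*

*Proof.* For part 1, Eq. (3) gives $\partial W_0/\partial t_f=-2\|\mathbf w\|^2/t_f^2$. Combining this with Eqs. (8), (14), and (15) yields

$$
\liminf_{\epsilon\downarrow0}\frac{E(t_f)-E(t_f-\epsilon)}{\epsilon}\ \ge\ \frac{2}{t_f^2}\big(\|\mathbf w\|^2-G_\infty\big)\ \ge\ \frac6{t_f^2}\int_0^\infty\sigma\|\mathbf q''\|^2d\sigma \tag{16}
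$$

A continuous function whose lower left derivative is everywhere nonnegative is nondecreasing. By Eq. (12), the right side of Eq. (16) is positive whenever $E(t_f)>0$.

Now let $t_f\ge t_f^0$ be an optimal final time in $\Omega$. Then

$$
\mathcal J_0(t_f^0)\le\mathcal J_0(t_f),\qquad E(t_f^0)\le E(t_f)
$$

Both must be equalities, since otherwise $\mathcal J_\Omega(t_f^0)<\mathcal J_\Omega(t_f)$. Thus $t_f$ minimizes $\mathcal J_0$, and $d\mathcal J_0/dt_f=0$ there. If $E(t_f)>0$, Eq. (16) shows that a slightly shorter landing is cheaper, a contradiction. Hence $E(t_f)=0$, and the landing is optimal without the constraint.

For part 2, choose $\mathbf r_0\in\Omega$ whose segment to the origin is not contained in $\Omega$, and take $\mathbf V_0=\mathbf 0$. Every landing path then has length $\ell>R$. Lemma 2 gives $t_f\ge\sqrt{6\ell/g}>\sqrt{6R/g}$, and the last value is the only positive root of Eq. (4). ∎

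**Remark 2.** The theorem also applies to individual landings over arbitrary terrain. The points whose segment to the origin lies in $\Omega$ form a closed star-shaped subset, and an optimal landing that stays in this subset is optimal there. Therefore, *an optimal landing that is longer than every unconstrained optimal landing must lose sight of the landing site at some time.*

### D. Bounds on the Optimal Final Time

**Theorem 2.** *Every optimal final time satisfies the following bounds.*

1. *For any safe set, $t_f\ge\mathcal T(R,-\|\mathbf V_0\|)$.*
2. *For a star-shaped set, $t_f$ is at most the largest unconstrained optimal time, which is at most $\mathcal T(R,\|\mathbf V_0\|)$.*
3. *For a cone, convex or not, $t_f\ge\mathcal T(R,V_R)$.*
4. *For a convex cone, $t_f\ge\mathcal T(\mathbf k^T\mathbf r_0,\mathbf k^T\mathbf V_0)$ for every unit vector $\mathbf k\in\Omega$ with $\mathbf k^T\mathbf r_0>0$.*

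*Proof.* Part 1 follows from Lemma 2 and $\ell\ge R$. Part 2 follows from Theorem 1 and the triangle inequality in Eq. (4).

At an optimal final time in a cone, Lemmas 1 and 3 give $\sqrt{G_\infty}=gt_f/2$. Parts 3 and 4 therefore follow from

$$
\mathbf k^T\mathbf w\le\sqrt{G_\infty} \tag{17}
$$

where $\mathbf k=\mathbf r_0/R$ in part 3.

For part 3, the curve $(1+\epsilon\varphi)\mathbf q$ is feasible for every test function $\varphi$ on $(0,\infty)$ and small $|\epsilon|$. Its first variation gives

$$
(\mathbf q^T\mathbf q'')''=G''-\|\mathbf q''\|^2=\tfrac23G''
$$

Thus $\mathbf q^T\mathbf q''-\frac23(G-G_\infty)$ equals an affine function almost everywhere. Since $\|\mathbf q\|=O(\sigma)$ at infinity, the mean of $|\mathbf q^T\mathbf q''|$ over $[s,2s]$, for $s\ge1$, is at most a constant times

$$
\int_s^{2s}\|\mathbf q''\|\,d\sigma\le\Big(\int_s^{2s}\sigma\|\mathbf q''\|^2d\sigma\Big)^{1/2}
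$$

This tends to zero by Eq. (14). The affine function is therefore zero, and $\mathbf q^T\mathbf q''\ge0$.

For $\delta>0$, let $\rho=(\|\mathbf q\|^2+\delta^2)^{1/2}$. Then $\rho'^2\le G$ and $\rho\rho''=G-\rho'^2+\mathbf q^T\mathbf q''\ge0$. Hence $\rho'(0)\le\rho'(\sigma)\le\sqrt{G(\sigma)}$. Letting $\sigma\to\infty$ and $\delta\to0$ proves Eq. (17).

For part 4, the curve $\mathbf q+\epsilon\,\mathbf k\int_0^\sigma\min(\xi,s)\,d\xi$ is feasible for all $\epsilon,s>0$. Its first variation gives $\mathbf k^T(\mathbf q'(s)-\mathbf w)\ge0$. Thus $\mathbf k^T\mathbf w\le\sqrt{G(s)}$, and $s\to\infty$ proves Eq. (17). ∎

When $\mathbf k$ points along an edge of a pyramid, the bound in part 4 is a root of the line-constrained quartic of Ref. [6]. That root is thus a lower bound on the optimal final time, whatever the actual sequence of arcs.

### E. Uniqueness of the Optimal Final Time

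**Theorem 3.** *Let $\Omega$ be a convex cone, possibly $\mathbb R^3$, and suppose that*

$$
V_R\ge-\Big(\frac{8gR}{\sqrt3}\Big)^{1/2} \tag{18}
$$

*Then $\mathcal J_\Omega$ is a strictly convex function of $1/t_f$. The optimal final time is unique, and it is the only time for which $gt_f=2\sqrt{G_\infty}$. The constant $8/\sqrt3$ cannot be increased.*

*Proof.* Let $\kappa=1/t_f$. For a convex cone, the problem in Eqs. (12) and (13) is convex and depends on $\kappa$ only through $\mathbf w=\mathbf V_0+3\kappa\mathbf r_0$. Its value $E$ is therefore convex in $\kappa$. By the inequality of arithmetic and geometric means,

$$
\frac{d^2\mathcal J_0}{d\kappa^2}=12RV_R+3\,(12R^2\kappa)+\frac{g^2}{\kappa^3}\ \ge\ 12R\Big[V_R+\Big(\frac{8gR}{\sqrt3}\Big)^{1/2}\Big]
$$

with equality at a single $\kappa$. This proves strict convexity.

By Eq. (15), the condition $gt_f=2\sqrt{G_\infty}$ means $h=g^2$, which is necessary by Lemma 1. If it holds, Eq. (8) shows that $\mathcal J_\Omega$ increases at most quadratically in both directions. A convex function is minimal at such a point.

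For sharpness, take $\Omega=\mathbb R^3$. Choose $\kappa_1\ne\kappa_2$ positive, with sum $s$ and product $m=g/(\sqrt{12}R)$, such that $4m<s^2\le6m$. Choose $\mathbf V_0$ with $V_R=-2Rs$ and $\|\mathbf V_0\|^2=3R^2(s^2+2m)$, which is possible because $s^2\le6m$. Then

$$
\mathcal J_0=\text{const}+\frac{6R^2}{\kappa}(\kappa-\kappa_1)^2(\kappa-\kappa_2)^2
$$

has two global minimizers. The ratio $V_R^2/(gR)=2s^2/(\sqrt3\,m)$ can be made arbitrarily close to $8/\sqrt3$. ∎

### F. Effect of Additional Constraints

Theorem 1 compares a safe set with the whole space. No such comparison holds in general between two nested cones.

**Theorem 4.** *Suppose that $\mathbf V_0$ and $\mathbf r_0$ are linearly independent and that Eq. (18) holds. Let $\delta>0$.*

1. *The interval $[\mathcal T(R,V_R),\,t_f^0]$ has positive length. For any $t_1,\dots,t_M$ in it, there are convex polyhedral cones $\Omega_1\supset\dots\supset\Omega_M$, with $\mathbf r_0$ in their interiors, such that the optimal final time in $\Omega_i$ is within $\delta$ of $t_i$.*
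2. *Suppose also that $\|\mathbf V_0\|^2\le8gR/\sqrt3$. For any $t_*\in[\mathcal T(R,-\|\mathbf V_0\|),\,t_f^0]$, there is a convex polyhedral safe set whose optimal final times are all within $\delta$ of $t_*$.*

Under these conditions, the lower bounds in parts 1 and 3 of Theorem 2, and the upper bound $t_f^0$, therefore cannot be improved.

The construction rests on the fact that a face close to $\mathbf r_0$ acts as an orthogonal projection of the initial velocity. Many slightly rotated projections turn a vector with almost no loss, as in a stack of optical polarizers. New faces can thus preserve velocity that an earlier face would have removed.

To state this precisely, let $\mathbf n_1,\dots,\mathbf n_N$ be unit vectors. Set $\mathbf v_0=\mathbf V_0$, and suppose that

$$
b_k=-\mathbf n_k^T\mathbf v_{k-1}>0,\qquad \mathbf v_k=\mathbf v_{k-1}+b_k\mathbf n_k,\qquad \mathbf n_j^T\mathbf v_k>0\quad(1\le j<k\le N) \tag{19}
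$$

In fixed units of length, let $\epsilon_k=\epsilon^{3^{N-k}}$. Let $\mathbf n_k^\epsilon$ be unit vectors tending to $\mathbf n_k$ as $\epsilon\to0$, such that the half-spaces

$$
H_k=\{\mathbf r:\ (\mathbf n_k^\epsilon)^T(\mathbf r-\mathbf r_0)\ge-\epsilon_k\}
$$

contain the origin. Let $A$ be $\mathbb R^3$ or a fixed finite intersection of half-spaces. Each of these must contain the origin, contain $\mathbf r_0$ in its interior, and have an inward normal $\mathbf m$ with $\mathbf m^T\mathbf v_N>0$.

**Lemma 4.** *Let $\Omega_\epsilon=A\cap H_1\cap\dots\cap H_N$. There are constants $C_\epsilon$, independent of $t_f$, such that*

$$
W_{\Omega_\epsilon}(t_f)-C_\epsilon\to W_0(\mathbf r_0,\mathbf v_N,t_f)\qquad(\epsilon\to0)
$$

*uniformly on compact subsets of $(0,\infty)$.*

The lemma is proved in Appendix B.

*Proof of Theorem 4.* For a velocity $\mathbf v$ whose radial component satisfies Eq. (18), let $t^0(\mathbf v)$ be the unique unconstrained optimal time from $(\mathbf r_0,\mathbf v)$. It depends only on $\|\mathbf v\|$ and $\mathbf r_0^T\mathbf v$. It is continuous, because the minimizer is unique and is locally confined to a compact interval by Theorem 2. For a radial velocity, Eq. (4) and Theorem 3 give $t^0(v\,\mathbf r_0/R)=\mathcal T(R,v)$.

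Theorem 2 also confines the optimal times of all the convex sets $\Omega_\epsilon$ to one compact interval. By Lemma 4, they converge to $t^0(\mathbf v_N)$ whenever $\mathbf v_N$ satisfies Eq. (18).

*Part 1.* Write $\mathbf V_0=V_R\,\mathbf r_0/R+V_\perp\mathbf e(0)$ with $V_\perp>0$, where $\mathbf e(\theta)$ is the unit vector at angle $\theta$ in the plane normal to $\mathbf r_0$. Equation (4) gives $g(t_f^0)^2>2V_Rt_f^0+6R$, so the interval has positive length. We may assume that each $t_i$ is interior to it.

Fix $\pi/2<\Theta_1<\dots<\Theta_M<\pi$. By the intermediate value theorem, there are $\mu_i\in(0,1)$ such that

$$
t^0(\mathbf v^{(i)})=t_i,\qquad \mathbf v^{(i)}=V_R\,\mathbf r_0/R+\mu_iV_\perp\mathbf e(\Theta_i)
$$

For each $i$, choose angles $0=\theta_0<\dots<\theta_N=\Theta_i$, with increments below $\pi/2$, such that

$$
\prod_{k=1}^N\cos(\theta_k-\theta_{k-1})=\mu_i
$$

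Such angles exist by continuity. For large $N$, equal increments give a product above $\mu_i$, while the product tends to zero as one increment approaches $\pi/2$.

The normals $\mathbf n_k=\mathbf e(\theta_k+\pi/2)$ satisfy Eq. (19) with $\mathbf v_N=\mathbf v^{(i)}$, since $\mathbf n_j^T\mathbf e(\theta)=\sin(\theta-\theta_j)$. Set

$$
\mathbf n_k^\epsilon=\Big(1-\frac{\epsilon_k^2}{R^2}\Big)^{1/2}\mathbf n_k+\frac{\epsilon_k}{R^2}\,\mathbf r_0
$$

so that the boundary of each $H_k$ passes through the origin.

Starting from $\Omega_0=\mathbb R^3$, apply Lemma 4 with $A=\Omega_{i-1}$, and call the resulting cone $\Omega_i$. Take $\epsilon$ so small that its optimal time is within $\delta$ of $t_i$ and that $(\mathbf n_k^\epsilon)^T\mathbf v^{(l)}>0$ for all $k$ and all $l>i$. The latter is possible because $0<\Theta_l-\theta_k<\pi$. It supplies the hypothesis on $A$ at the later steps.

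*Part 2.* Now let $\mathbf e(\theta)$ rotate in the plane of $\mathbf r_0$ and $\mathbf V_0$, with $\mathbf e(0)=\mathbf V_0/\|\mathbf V_0\|$ and $\mathbf e(\Theta^*)=-\mathbf r_0/R$ for some $\Theta^*\in(0,\pi)$. Every velocity of norm at most $\|\mathbf V_0\|$ satisfies Eq. (18). As $\Theta$ runs from $0$ to $\Theta^*$, the time $t^0(\|\mathbf V_0\|\mathbf e(\Theta))$ passes continuously from $t_f^0$ to $\mathcal T(R,-\|\mathbf V_0\|)$.

Choose $\Theta\in(0,\Theta^*]$ for which this time is within $\delta/2$ of $t_*$. Take $A=\mathbb R^3$, $\theta_k=k\Theta/N$, and $\mathbf n_k^\epsilon=\mathbf n_k=\mathbf e(\theta_k+\pi/2)$. Each $H_k$ contains the origin because $\sin(\Theta^*-\theta_k)\ge0$, and Eq. (19) holds for $N\ge2$. Finally,

$$
\mathbf v_N=\|\mathbf V_0\|\cos^N(\Theta/N)\,\mathbf e(\Theta)\to\|\mathbf V_0\|\,\mathbf e(\Theta)\qquad(N\to\infty)
$$

Taking $N$ large and then $\epsilon$ small completes the proof. ∎

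**Remark 3.** The sets in Theorem 4 may have many faces and are not aligned with the vertical. Their faces pass close to $\mathbf r_0$, so the landings require large accelerations. Section V.B shows that a face can lengthen the flight without any of these features.

## V. Performance Analysis

The values below follow from the preceding formulas and require no trajectory simulation. As in Ref. [6], the $z$-axis points downward.

### A. Lunar Landing Scenario

The sample run of Ref. [6] has $\mathbf r_0=[152400,\ 30480,\ -15240]^T$ m, $\mathbf V_0=[-914.4,\ 0,\ 200]^T$ m/s, and $g=1.625$ m/s². Here $\|\mathbf V_0\|^2/(gR)\approx3.45<8/\sqrt3\approx4.62$, so both speed conditions hold. Table 1 lists the resulting bounds.

**Table 1. Bounds on the optimal final time, rounded to 0.1 s.**

| Safe set | Lower bound, s | Upper bound, s |
|---|---|---|
| Any star-shaped set | 377.1 | 403.1 |
| Any cone, including a nonconvex horizon mask | 383.0 | 403.1 |
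| Axis-aligned square pyramid with faces sloping at 5° | 397.7 | 403.1 |

The first two intervals are sharp by Theorem 4. The third uses the edge direction $[1,\ 1,\ -\tan5^\circ]^T$ in part 4 of Theorem 2. The value of 394.5 s reported for the sample run of Ref. [6], which uses a different edge, lies in the second interval. In this scenario, no horizon mask can change the optimal final time by more than about 5%.

### B. A Face That Lengthens the Flight

In normalized units, let $g=1$, $\mathbf r_0=[30,\ -3,\ -9]^T$, and $\mathbf V_0=[-5,\ 0.9,\ 17.7]^T$. Then $V_R^2/(gR)\approx3.1$, so Theorem 3 applies. Without constraints, Eq. (4) gives $t_f^0\approx34.17$.

First impose flat ground, $r_z\le0$. When $w_z>0$, the minimizer in Eq. (12) has linear horizontal components and $q_z=-9\,(1-w_z\sigma/27)_+^3$, where $s_+=\max(s,0)$. This is the plane-constrained solution of Ref. [6] in the transformed variables. The condition in Theorem 3 becomes

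$$
t_f^2=2\sqrt{(90-5t_f)^2+(0.9\,t_f-9)^2}\quad\Rightarrow\quad t_f\approx9.32
$$

Next add a 45° slope rising from the landing site, $r_y-r_z\ge0$. The two inward normals are $\mathbf m_1=[0,1,-1]^T$ and $\mathbf m_2=[0,0,-1]^T$. For $t_f=10$, we have $\mathbf w=[4,0,15]^T$. Consider

$$
\mathbf q(\sigma)=[30+4\sigma,\ \ 3\sigma-4,\ \ 0]^T+(1-\sigma)_+^3\,\mathbf m_1+(2-\sigma)_+^3\,\mathbf m_2
$$

This curve has the required initial values. For $j=1,2$, the function $\mathbf m_j^T\mathbf q$ is convex and vanishes together with its derivative at $\sigma=j$, so the curve is feasible. Any other feasible curve $\tilde{\mathbf q}$ satisfies

$$
\int_0^\infty\mathbf q''^T(\tilde{\mathbf q}-\mathbf q)''d\sigma=6\,\mathbf m_1^T\tilde{\mathbf q}(1)+6\,\mathbf m_2^T\tilde{\mathbf q}(2)\ge0
$$

Hence $\mathbf q$ is the minimizer. It has $\sqrt{G_\infty}=5=gt_f/2$, so the optimal final time is exactly $10$.

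The ground thus reduces the optimal final time from 34.17 to 9.32, and the second active face raises it to 10. Both constrained times are below the unconstrained one, as Theorem 1 requires.

## VI. Conclusions

For minimum-effort soft landing in constant gravity with unbounded thrust, an accessible safe set never lengthens the optimal flight exactly when it is star-shaped about the landing site. This explains the shortening observed for pyramids and extends it to nonconvex and nonsmooth constraints. The optimal final time has closed-form bounds, and for convex cones it is unique under a sharp closing-speed limit. The shortening holds relative to the unconstrained landing only, since adding a face to an existing cone can move the optimal time in either direction. The proofs depend on the symmetry of the quadratic cost, and they do not cover bounded thrust or fuel-optimal landings.

## Appendix A: Terminal Value of the First Integral

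This Appendix proves Eq. (15). Let $P=2\sqrt{G_\infty}/t_f$, so that $\|\mathbf p\|\to P$ at touchdown. Since $\sigma=t_ft/t_{go}$ and $\|\mathbf q''\|^2d\sigma=\|\mathbf c\|^2dt$, Eq. (14) gives

$$
\int_0^{t_f}\frac{\|\mathbf c\|^2}{t_{go}}\,dt<\infty \tag{A1}
$$

Define $\mathbf d=\mathbf V/t_{go}+2\mathbf r/t_{go}^2$. Direct calculation gives

$$
\frac{d}{dt}\Big(\frac{\mathbf d}{t_{go}}\Big)=\frac{\mathbf c}{t_{go}^2},\qquad \frac{\mathbf V}{t_{go}}=3\mathbf d-\mathbf p,\qquad \mathbf a=\mathbf p+\mathbf c-6\mathbf d \tag{A2}
$$

Integrating the first identity from $t_1$ to $t$ and applying the Cauchy–Schwarz inequality yields

$$
\|\mathbf d(t)\|\le\frac{t_f-t}{t_f-t_1}\|\mathbf d(t_1)\|+\Big(\frac12\int_{t_1}^{t_f}\frac{\|\mathbf c(s)\|^2}{t_f-s}\,ds\Big)^{1/2}
$$

Letting $t\to t_f$ and then $t_1\to t_f$ shows that $\mathbf d\to\mathbf 0$. Equation (A1) also gives $\int_t^{t_f}\|\mathbf c\|^2=o(t_{go})$. With $F=\|\mathbf V\|^2$, the other two identities in Eq. (A2) therefore imply

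$$
F=\big(P^2+o(1)\big)t_{go}^2,\qquad \int_t^{t_f}\|\mathbf a\|^2=\big(P^2+o(1)\big)t_{go} \tag{A3}
$$

By Eq. (8), $F$ is continuously differentiable up to $t_f$, and Eq. (A3) gives $F(t_f)=\dot F(t_f)=0$. Integrating Eq. (8) twice from $t_f$ yields

$$
F=\tfrac12\big(3P^2-h+o(1)\big)t_{go}^2
$$

Comparison with Eq. (A3) gives $h=P^2$. ∎

## Appendix B: Faces Close to the Initial Position

This Appendix proves Lemma 4. Recompute $b_k$ and $\mathbf v_k$ from Eq. (19) with the normals $\mathbf n_k^\epsilon$, and omit the superscript. These quantities converge to their original values, and the strict inequalities persist for small $\epsilon$. Note that $\mathbf n_k^T\mathbf v_k=0$ and $\epsilon_{k-1}=\epsilon_k^3$. Define

$$
\tau_k=\frac{3\epsilon_k}{b_k},\qquad \rho_k(t)=\epsilon_k\Big(1-\frac t{\tau_k}\Big)_+^3,\qquad C_\epsilon=\sum_k\frac{2b_k^3}{9\epsilon_k}=\sum_k\frac{2b_k^2}{3\tau_k}
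$$

The function $\rho_k$ is the classical braking arc for a second-order state constraint [9], also used in Ref. [6]. It satisfies $\dot\rho_k(0)=-b_k$ and $\ddot\rho_k=2b_k(\tau_k-t)_+/\tau_k^2$. All the estimates below are uniform for $t_f$ in a compact subset of $(0,\infty)$.

### A. Lower Bound

Let $\mathbf r$ be any landing in $\Omega_\epsilon$. Set $\boldsymbol\rho=\sum_k\rho_k\mathbf n_k$ and $\mathbf z=\mathbf r-\boldsymbol\rho$. For small $\epsilon$, the curve $\mathbf z$ is an unconstrained landing with $\mathbf z(0)=\mathbf r_0+O(\epsilon)$ and $\dot{\mathbf z}(0)=\mathbf v_N$. Moreover,

$$
\frac12\int\|\mathbf a\|^2=\frac12\int\|\ddot{\mathbf z}\|^2+\int\mathbf a^T\ddot{\boldsymbol\rho}-\frac12\int\|\ddot{\boldsymbol\rho}\|^2 \tag{B1}
$$

Equation (19) gives $-\mathbf n_k^T\mathbf V_0=b_k+\sum_{j<k}b_j\mathbf n_j^T\mathbf n_k$. Since $\mathbf r(\tau_k)\in H_k$,

$$
\int\ddot\rho_k\,\mathbf n_k^T\mathbf a=\frac{2b_k}{\tau_k^2}\,\mathbf n_k^T\big(\mathbf r(\tau_k)-\mathbf r_0-\tau_k\mathbf V_0\big)\ \ge\ \frac{4b_k^2}{3\tau_k}+\frac{2b_k}{\tau_k}\sum_{j<k}b_j\,\mathbf n_j^T\mathbf n_k
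$$

Direct integration, with $\tau_j<\tau_k$ for $j<k$, gives

$$
\frac12\int\|\ddot{\boldsymbol\rho}\|^2=C_\epsilon+\sum_k\sum_{j<k}\frac{2b_k}{\tau_k}\Big(b_j-\frac{\epsilon_j}{\tau_k}\Big)\mathbf n_j^T\mathbf n_k
$$

The cross terms containing $b_j$ cancel in Eq. (B1). The remaining ones are $O(\epsilon_j/\epsilon_k^2)=O(\epsilon)$. Therefore,

$$
W_{\Omega_\epsilon}(t_f)\ge C_\epsilon+W_0(\mathbf r_0,\mathbf v_N,t_f)-O(\epsilon)
$$

### B. Upper Bound

Construct a landing that brakes against the faces in order. Stage $k$ starts at a position $\mathbf r_{k-1}$ with velocity $\mathbf v_{k-1}$. Its clearance from face $k$ is

$$
\delta_k=\epsilon_k+\mathbf n_k^T(\mathbf r_{k-1}-\mathbf r_0)
$$

For a duration $s_k=3\delta_k/b_k$, apply $\mathbf a=2b_k(s_k-t)\,\mathbf n_k/s_k^2$, where $t$ is measured from the start of the stage. The stage ends with velocity $\mathbf v_k$.

By induction, $\|\mathbf r_{k-1}-\mathbf r_0\|=O(\epsilon_k^3)$, so $\delta_k=\epsilon_k(1+O(\epsilon_k^2))$ and the displacement during the stage is $O(\epsilon_k)$. The stage contributes

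$$
\frac12\int\|\mathbf a\|^2=\frac{2b_k^3}{9\delta_k}=\frac{2b_k^3}{9\epsilon_k}+O(\epsilon_k)
$$

Every constraint is satisfied during stage $k$ when $\epsilon$ is small:

- The clearance from face $k$ is $\delta_k(1-t/s_k)^3\ge0$.
- The later faces and the faces of $A$ are farther from $\mathbf r_0$ than the $O(\epsilon_k)$ displacement.
- The clearance from an earlier face $j$ cannot decrease, because the velocity stays on the segment $[\mathbf v_{k-1},\mathbf v_k]$, on which $\mathbf n_j^T\mathbf V\ge0$.

After stage $N$, use the unconstrained solution of Eq. (3) for the remaining time $t_f-O(\epsilon)$. Its points have the form $\alpha\mathbf r_N+\beta\mathbf v_N$ with $0\le\alpha\le1$ and $\beta\ge0$. Each half-space defining $\Omega_\epsilon$ contains the origin and $\mathbf r_N$, and its inward normal has a nonnegative product with $\mathbf v_N$. This last arc is therefore feasible, and

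$$
W_{\Omega_\epsilon}(t_f)\le C_\epsilon+W_0(\mathbf r_0,\mathbf v_N,t_f)+O(\epsilon)
$$

The two bounds and the convergence of $\mathbf v_N$ prove Lemma 4. ∎
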